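\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\OF}{\mathsf{F}}
\newcommand{\OG}{\mathsf{G}}
\newcommand{\ON}{\mathsf{N}}
\newcommand{\OT}{\mathsf{T}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\relu}{ReLU}

\title{A Short Proof of Interval Reachability for Neural Network Controllers,\\ with Ordered Enclosures for Fixed-Slope CROWN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
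This paper gives a short, elementary proof of the interval reachability theorem of Jafarpour, Harapanahalli, and Coogan, with a necessary correction to its second part. The theorem concerns a plant with a locally Lipschitz decomposition function and a neural network controller. Its first part says that trajectories of three embedding systems (local, hybrid, and global) enclose the closed-loop reachable sets. We prove this part in full with one Gr\"onwall estimate.

The second part says that, for ReLU networks, the three enclosures are ordered by inclusion. The published statement leaves open the lower slopes used by the verifier CROWN, and we show that it is false for the usual adaptive slopes. We prove it when the slopes do not depend on the input box (and are zero if the intermediate bounds come from interval bound propagation), provided the hybrid and global trajectories are unique. Small examples show that none of these conditions can be dropped.
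\end{abstract}

\section{Introduction}

A neural network in a feedback loop is hard to certify, because errors in bounding its output accumulate along the dynamics. Interval methods address this at low cost: they move the $2n$ faces of a box so that no closed-loop trajectory can escape. \citet{JHC23} proposed three such methods, all built on the verifier CROWN~\citep{Zhang18}. The \emph{global} method bounds the control on the whole box. The \emph{hybrid} method computes affine bounds on the box and evaluates them on each face. The \emph{local} method runs the verifier on each face separately. Their main result~\citep[Theorem~3]{JHC23} states that (i) all three boxes contain the reachable set, and (ii) for ReLU networks, the local box lies in the hybrid box, which lies in the global box.

\paragraph*{Related works.}
The original proof of (i) passes through an auxiliary embedding system built from the tight decomposition function of the closed loop. It invokes the theorem of \citet{ADC21} on such functions, the reachability theorem for mixed monotone systems, and the classical comparison theorem for monotone vector fields. The later treatment in~\citet[Proposition~5]{JHC24} also uses monotone system theory and the comparison theorem. Enclosures defined by inequalities on the faces of a box go back to \citet{Muller27}; see \citet{SB13} for control systems. Part (i) is an instance of that principle, and the squared-distance argument we use for it is standard in the theory of invariant sets~\citep{Redheffer72}.

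We know of no earlier argument for (ii) other than the original one, which asserts that CROWN tightens whenever its input box shrinks. \citet{BLS24} observed that this fails for adaptive slopes, and \citet{Jovanovic22} showed that CROWN bounds can be discontinuous. In the positive direction, \citet[Theorems~1 and~2]{Lyu20} showed that CROWN solves a relaxed linear program exactly when each neuron keeps one pair of bounding lines, and deduced that tighter lines then give tighter bounds. Our Lemma~\ref{lem:nested} applies their idea at each input point. Adding a linear term to make an integral operator order preserving is a classical device for discontinuous differential equations~\citep{HL94}. So is the fixed point argument of \citet{Tarski55}; see \citet{BS00} and \citet{Cid05} for general existence results on discontinuous quasimonotone systems. We borrow these ideas and prove the few facts that we need.

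\paragraph*{Contributions.}
First, we prove (i) for all three methods at once by projecting the true state onto the box. No auxiliary system, monotonicity, or comparison theorem is involved. Second, we prove (ii) for fixed-slope CROWN, defined in Section~\ref{sec:nn}, when the hybrid and global trajectories are unique. One inclusion between sets of relaxed network evaluations replaces the computation with CROWN's matrices, and one fixed point argument gives both inclusions. Third, we show that (ii) cannot be proved for unrestricted slopes: with adaptive slopes, each of its two inclusions between boxes fails for a network with one neuron. Our hypotheses make explicit what the original leaves implicit. Its statement speaks of \emph{the} trajectory of each embedding system, and its proof requires the lower slope to be zero (Remark~\ref{rem:main}).

\section{Notation and Mathematical Preliminaries}

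Vectors are ordered componentwise, and $[\,\cdot\,]^+=\max(\cdot,0)$ and $[\,\cdot\,]^-=\min(\cdot,0)$ act entrywise. A \emph{box} is a set $X=[\ul{x},\ol{x}]=\{y\mid \ul{x}\le y\le\ol{x}\}$ with $\ul{x}\le\ol{x}$. We index the faces of a box in $\real^n$ by their outward normals $\nu\in\{\pm e_1,\ldots,\pm e_n\}$, and write
\[
X_\nu=\max_{y\in X}\nu^\top y,\qquad \partial_\nu X=\{y\in X\mid \nu^\top y=X_\nu\}.
\]
Thus $X_{e_i}=\ol{x}_i$ and $X_{-e_i}=-\ul{x}_i$. We identify $X$ with the vector $(X_\nu)_\nu\in\real^{2n}$. Then $X\subseteq Y$ means $X\le Y$, and every vector above a box is again a box.

Let $\mathcal{T}^{2n}$ be the set of pairs $(x,\widehat{x})$ with $x\le\widehat{x}$ or $\widehat{x}\le x$. A \emph{decomposition function} for $f:\real^n\times\real^p\times\real^q\to\real^n$ is a locally Lipschitz map $\OF:\mathcal{T}^{2n}\times\mathcal{T}^{2p}\times\mathcal{T}^{2q}\to\real^n$ such that $\OF(x,x,u,u,w,w)=f(x,u,w)$ and
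\[
\OF_i(x,\widehat{x},u,\widehat{u},w,\widehat{w})\le \OF_i(y,\widehat{y},v,\widehat{v},\omega,\widehat{\omega})
\]
whenever $x_i=y_i$, $(x,u,w)\le(y,v,\omega)$, and $(\widehat{y},\widehat{v},\widehat{\omega})\le(\widehat{x},\widehat{u},\widehat{w})$. Fix a disturbance box $[\ul{w},\ol{w}]$. For boxes $X=[\ul{x},\ol{x}]$ and $U=[\ul{u},\ol{u}]$, define the outward speeds of the faces by
\[
\OF_{e_i}(X,U)=\OF_i(\ol{x},\ul{x},\ol{u},\ul{u},\ol{w},\ul{w}),\qquad
\OF_{-e_i}(X,U)=-\OF_i(\ul{x},\ol{x},\ul{u},\ol{u},\ul{w},\ol{w}).
\]
In this notation, the definition gives
\begin{align}
\OF_\nu(X,U)&\le\OF_\nu(Y,V) &&\text{if } X\subseteq Y,\ X_\nu=Y_\nu,\ U\subseteq V, \label{eq:F1}\\
\nu^\top f(y,u,w)&\le\OF_\nu(X,U) &&\text{if } y\in\partial_\nu X,\ u\in U,\ w\in[\ul{w},\ol{w}]. \label{eq:F2}
\end{align}

\section{Problem Statement}

The plant is $\dot{x}=f(x,u,w)$, and $\OF$ is a decomposition function for $f$. The controller $u=\ON(x)$ is the feed-forward network
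\begin{equation}\label{eq:NN}
\xi^{(0)}=x,\qquad z^{(i)}=W^{(i-1)}\xi^{(i-1)}+b^{(i-1)},\qquad \xi^{(i)}=\phi^{(i)}(z^{(i)}),\qquad \ON(x)=z^{(k+1)},
\end{equation}
whose activations $\phi^{(1)},\ldots,\phi^{(k)}$ act coordinatewise and have difference quotients in $[0,1]$. The closed-loop system is
\begin{equation}\label{eq:cl}
\dot{x}=f^{\mathrm{cl}}(x,w):=f(x,\ON(x),w).
\end{equation}
Since $\OF$ and $\ON$ are locally Lipschitz, so is $f^{\mathrm{cl}}$. Let $\mathcal{X}_0\subseteq[\ul{x}_0,\ol{x}_0]$ and $\mathcal{W}\subseteq[\ul{w},\ol{w}]$. The reachable set $\mathcal{R}(t)$ consists of the values $x(t)$ of all solutions of~\eqref{eq:cl} with $x(0)\in\mathcal{X}_0$ and a piecewise continuous disturbance with values in $\mathcal{W}$. The problem is to enclose $\mathcal{R}(t)$ in boxes and to compare the enclosures.

\section{Input-output reachability of neural networks}\label{sec:nn}

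We first recall how CROWN works. Given an input box $X$, it assigns to each hidden neuron an interval $I_X$ containing its pre-activation values. It also assigns two affine functions, or \emph{lines}, with $\ul{h}_X\le\phi\le\ol{h}_X$ on $I_X$, where $\phi$ is the activation of the neuron. To bound a coordinate of $z^{(i)}$ from above, it writes that coordinate as an affine function of $\xi^{(i-1)}$. It then replaces each activation by its upper line if its coefficient is nonnegative, and by its lower line otherwise. The result is affine in $\xi^{(i-2)}$, and this \emph{back-substitution} is repeated until an affine function of $x$ remains. For lower bounds, the two lines exchange roles. Every substitution is a valid inequality, so at the output we obtain~\citep[Theorem~3.2]{Zhang18}
\begin{equation}\label{eq:sound}
\ul{\ON}_X(x):=\ul{A}(X)x+\ul{b}(X)\ \le\ \ON(x)\ \le\ \ol{A}(X)x+\ol{b}(X)=:\ol{\ON}_X(x),\qquad x\in X.
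\end{equation}
For a box $S\subseteq X$, the set $\ON(S)$ is therefore contained in the box
\[
\OG_X(S)=\Big[\min_S\ul{\ON}_X,\ \max_S\ol{\ON}_X\Big],
\]
where the extrema are taken coordinatewise.

The intervals $I_X$ are computed layer by layer in one of two ways. \emph{CROWN intervals} run from the minimum over $X$ of the affine lower bound of the pre-activation to the maximum over $X$ of its affine upper bound. \emph{IBP intervals} come from interval bound propagation~\citep{Gowal19}: they are the ranges of the coordinates of $z^{(i)}$ as $\xi^{(i-1)}$ varies over the product of the intervals $\phi(I_X)$ of the previous layer, or over $X$ if $i=1$.

For a ReLU neuron, $I_X=[\ul{z},\ol{z}]$ is \emph{unstable} if $\ul{z}<0<\ol{z}$. In that case $\ol{h}_X$ is the chord of $\relu$ over $I_X$, and $\ul{h}_X(z)=az$ for a \emph{slope} $a\in[0,1]$. Otherwise both lines are $z\mapsto z$ or both are $0$, so as to agree with $\relu$ on $I_X$. We speak of \emph{fixed-slope CROWN} if the slope of each neuron is independent of $X$, and is zero in case IBP intervals are used.

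\begin{lemma}[Nested bounds for neural networks]\label{lem:nested}
For a ReLU network, fixed-slope CROWN satisfies
\begin{equation}\label{eq:nested}
\OG_X(S)\subseteq\OG_Y(S)\qquad\text{for all boxes } S\subseteq X\subseteq Y.
\end{equation}
Moreover, $\ul{A},\ol{A},\ul{b},\ol{b}$ are Borel functions of $X$, and the entries of $\ul{A},\ol{A}$ are bounded in absolute value by a constant $M$.
\end{lemma}

\begin{proof}
A \emph{relaxed pass over $X$} evaluates~\eqref{eq:NN} from some $x\in X$ up to some layer, except that a neuron with pre-activation $z$ may output any $\xi$ with $\ul{h}_X(z)\le\xi\le\ol{h}_X(z)$.

Every substitution is a valid inequality along a relaxed pass, so the affine bounds hold along it. Moreover, each pre-activation of the pass lies in its interval $I_X$. For CROWN intervals this follows from the affine bounds. For IBP intervals it follows by induction on the layer, because for $a=0$ both lines map $I_X$ into $\relu(I_X)$. Since $\ul{h}_X\le\ol{h}_X$ on $I_X$, a neuron is thus always allowed to output the value of either line. If each neuron uses the line that a given back-substitution selected for it, every substitution becomes an equality. Hence \emph{the affine bounds at $x$ are the coordinatewise minimum and maximum of $z^{(i)}$ over the relaxed passes from $x$.}

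To prove~\eqref{eq:nested}, it now suffices to show that every relaxed pass over $X$ is a relaxed pass over $Y$. This is clear for passes ending at $z^{(1)}$. Assume it for passes ending at $z^{(i)}$, and take a neuron in layer $i$. Then $I_X\subseteq I_Y$, by the italicized statement for CROWN intervals and directly from the definition for IBP intervals. On $I_X$ we have $\ol{h}_X\le\ol{h}_Y$, because $\ol{h}_X=\relu\le\ol{h}_Y$ at the endpoints. We also have $\ul{h}_Y\le\ul{h}_X$ there: either $\ul{h}_X=\relu$ on $I_X$, or both intervals are unstable and $\ul{h}_X=\ul{h}_Y$. So every output allowed over $X$ is allowed over $Y$, which completes the induction.

Finally, the coefficients are obtained from $X$ by finitely many arithmetic operations and sign tests, so they are Borel. All lines have slopes in $[0,1]$, so $M$ can be taken to be the largest entry of $|W^{(k)}|\cdots|W^{(0)}|$.
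\end{proof}

\section{Interval reachability of closed-loop system}

The three methods differ only in the control box that they assign to a face:
\[
U^{\rG}_\nu(X)=\OG_X(X),\qquad U^{\rH}_\nu(X)=\OG_X(\partial_\nu X),\qquad U^{\rL}_\nu(X)=\OG_{\partial_\nu X}(\partial_\nu X).
\]
For $s\in\{\rG,\rH,\rL\}$, the embedding system of \citet[equations (10) and (11)]{JHC23} reads
\begin{equation}\label{eq:emb}
\dot{X}_\nu=E^s_\nu(X):=\OF_\nu\big(X,U^s_\nu(X)\big)\quad\text{for all }\nu,\qquad X(0)=[\ul{x}_0,\ol{x}_0].
\end{equation}
Since $E^s$ can be discontinuous, a \emph{trajectory} is an absolutely continuous curve of boxes that satisfies~\eqref{eq:emb} almost everywhere. A trajectory on $[0,\tau]$ is \emph{unique} if every trajectory on a subinterval $[0,\tau']$ agrees with it. The horizon $\tau$ below is arbitrary, so trajectories on $\real_{\ge0}$ are covered.

\begin{theorem}[Interval enclosures and their order]\label{thm:main}
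Consider the closed-loop system~\eqref{eq:cl}, with any affine bounds satisfying~\eqref{eq:sound}. For $s\in\{\rG,\rH,\rL\}$, let $X^s$ be a trajectory of~\eqref{eq:emb} on $[0,\tau]$.
\begin{enumerate}
\item\label{p1} For each $s$ and all $t\in[0,\tau]$, we have $\mathcal{R}(t)\subseteq X^s(t)$.
\item\label{p2} Suppose that all activations are ReLU, the bounds come from fixed-slope CROWN, and $X^{\rH}$ and $X^{\rG}$ are unique. Then, for all $t\in[0,\tau]$,
\[
\mathcal{R}(t)\subseteq X^{\rL}(t)\subseteq X^{\rH}(t)\subseteq X^{\rG}(t).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part~\ref{p1}, let $x(t)$ solve~\eqref{eq:cl} with $x(0)\in\mathcal{X}_0$ and $w(t)\in\mathcal{W}$. Let $y(t)$ be the Euclidean projection of $x(t)$ onto $X^s(t)$, and put $d_\nu=[\nu^\top x-X^s_\nu]^+$. The projection clips each coordinate, so
\[
x-y=\sum\nolimits_\nu d_\nu\,\nu,\qquad V:=\|x-y\|_2^2=\sum\nolimits_\nu d_\nu^2 .
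\]
If $d_\nu>0$, then $y\in\partial_\nu X^s$. Hence $\ON(y)\in U^s_\nu(X^s)$ by~\eqref{eq:sound}, and $\nu^\top f^{\mathrm{cl}}(y,w)\le E^s_\nu(X^s)$ by~\eqref{eq:F2}. The function $V$ is absolutely continuous and, almost everywhere,
\[
\dot{V}=2\sum\nolimits_\nu d_\nu\big(\nu^\top f^{\mathrm{cl}}(x,w)-E^s_\nu(X^s)\big)
\le 2(x-y)^\top\big(f^{\mathrm{cl}}(x,w)-f^{\mathrm{cl}}(y,w)\big)\le 2CV.
\]
Here $C$ is a Lipschitz constant of $f^{\mathrm{cl}}$ on a compact set containing $(x,w)$ and $(y,w)$ up to the time considered. Thus $e^{-2Ct}V$ is nonincreasing. Since $V(0)=0$, we get $V\equiv0$, that is, $x(t)\in X^s(t)$.

For part~\ref{p2}, let $(r,s)$ be $(\rL,\rH)$ or $(\rH,\rG)$. By~\eqref{eq:nested} and $\partial_\nu X\subseteq X$, we have $U^{\rL}_\nu\subseteq U^{\rH}_\nu\subseteq U^{\rG}_\nu$, so $E^r\le E^s$ by~\eqref{eq:F1}. We construct a trajectory of $E^s$ that contains $X^r$. Choose a cube $Q=[-R,R]^n$ whose interior contains $X^r(t)$ and $X^s(t)$ for all $t\in[0,\tau]$.

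\emph{Step 1: for some $K\ge0$, the map $X\mapsto E^s(X)+KX$ preserves order on boxes in $Q$.}
Let $X\subseteq Y\subseteq Q$ and fix $\nu$. Put $\delta=Y_\nu-X_\nu$ and $Z=\{y\in Y\mid\nu^\top y\le X_\nu\}$. Then $X\subseteq Z$, $X_\nu=Z_\nu$, and $\partial_\nu X\subseteq\partial_\nu Z$. For $s=\rH$,
\[
\OF_\nu\big(X,\OG_X(\partial_\nu X)\big)\le\OF_\nu\big(Z,\OG_Y(\partial_\nu Z)\big)\le\OF_\nu\big(Y,\OG_Y(\partial_\nu Y)\big)+K\delta .
\]
The first inequality follows from~\eqref{eq:nested} and~\eqref{eq:F1}. For the second, passing from $Z$ to $Y$ moves one face by $\delta$ while the affine bounds stay fixed, so the endpoints of the control box move by at most $M\delta$ in each coordinate. All these control boxes lie in $\OG_Q(Q)$ by~\eqref{eq:nested}. We may therefore take $K=\Lambda\max(1,M)$, where $\Lambda$ is an $\ell_\infty$-Lipschitz constant of the maps $\OF_\nu$ on the compact set of pairs of boxes in $Q$ and $\OG_Q(Q)$. For $s=\rG$, the same display holds, for the same reasons, with every $\partial_\nu$ deleted.

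\emph{Step 2: a fixed point above $X^r$.}
Let $\mathcal{C}$ be the set of Borel curves $X:[0,\tau]\to\real^{2n}$ with $X^r\le X\le Q$ at all times. For $X\in\mathcal{C}$, define the continuous curve $\OT X$ by
\[
(\OT X)_\nu(t)=\min\Big\{R,\ e^{-Kt}X^r_\nu(0)+\int_0^te^{-K(t-\sigma)}\big(E^s_\nu(X(\sigma))+KX_\nu(\sigma)\big)\,d\sigma\Big\}.
\]
The integrand is bounded and Borel. By Step~1, $\OT$ preserves order. Integrating $\dot{X}^r+KX^r\le E^s(X^r)+KX^r$ against $e^{Kt}$ gives $X^r\le\OT X^r$. Hence $\OT$ maps $\mathcal{C}$ into itself.

Let $X^*$ be the pointwise supremum of all continuous $X\in\mathcal{C}$ with $X\le\OT X$; one such curve is $X^r$. The coordinates of $X^*$ are lower semicontinuous, so $X^*\in\mathcal{C}$. Each curve in the supremum satisfies $X\le\OT X\le\OT X^*$, so $X^*\le\OT X^*$. Applying $\OT$ shows that $\OT X^*$ is itself one of these curves. Therefore $X^*=\OT X^*$.

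Let $t_1$ be the first time at which a coordinate of $X^*$ equals $R$, or $t_1=\tau$ if there is none. On $[0,t_1]$ the minimum with $R$ has no effect, and differentiating $X^*=\OT X^*$ shows that $X^*$ is a trajectory of $E^s$. By uniqueness, $X^*=X^s$ on $[0,t_1]$. All coordinates of $X^s(t_1)$ are less than $R$, so $t_1=\tau$. Thus $X^r\le X^*=X^s$ on $[0,\tau]$. Together with part~\ref{p1}, this proves part~\ref{p2}.
\end{proof}

\begin{remark}\label{rem:main}
We relate Theorem~\ref{thm:main} to the original statement and proof.
\begin{enumerate}
\item \textbf{(Scope)} The original proof uses that lower slopes do not decrease when the input box shrinks. For the network $\relu(x)$, shrinking an unstable interval $[\ul{z},\ol{z}]$ to $[\ul{z},\ul{z}/2]$ shows that this forces $a=0$. Theorem~\ref{thm:main} covers that slope with both kinds of intervals, and all other fixed slopes with CROWN intervals.

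\item \textbf{(Comparison with the literature)} The original proof derives its key inequality~\citep[equation~(17)]{JHC23} from entrywise monotonicity of CROWN's matrices. That step fails for the chord relaxation: $\ol{A}$ is claimed not to increase as the box shrinks, but for $\relu(x)$ it rises from $1/2$ to $1$ when $[-1,1]$ shrinks to $[0,1]$. Lemma~\ref{lem:nested} compares the values of the bounds and needs no formula for their coefficients. Likewise, Step~2 needs no continuity of $E^s$, which can fail even for $a=0$ (see the last example in Section~\ref{sec:examples}).

\item \textbf{(Generality)} The proof of part~\ref{p2} uses the network and the verifier only through~\eqref{eq:sound} and the conclusions of Lemma~\ref{lem:nested}. It therefore applies, for any activations, to all valid affine bounds that satisfy~\eqref{eq:nested} and have Borel coefficients and bounded matrices. Since~\eqref{eq:nested} is a special case of the key inequality just mentioned, this includes every such verifier for which that inequality is true.
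\end{enumerate}
\end{remark}

\section{Counterexamples}\label{sec:examples}

This section explains the hypotheses of Theorem~\ref{thm:main}\ref{p2} and is not used in its proof. A \emph{slope rule} assigns a slope $a(I)\in[0,1]$ to each unstable interval $I=[\ul{z},\ol{z}]$. The \emph{adaptive} rule of \citet{Zhang18} takes $a=1$ if $\ul{z}+\ol{z}\ge0$ and $a=0$ otherwise. The rule $a=\ol{z}/(\ol{z}-\ul{z})$ of \citet{Weng18} is locally Lipschitz and nonconstant.

\begin{proposition}[Failure of the order]\label{prop:fail}
There are planar plants with ReLU controllers that exhibit the following.
\begin{enumerate}
\item\label{c1} For the adaptive rule, each of $X^{\rL}\subseteq X^{\rH}$ and $X^{\rH}\subseteq X^{\rG}$ can fail, with both trajectories unique on $\real_{\ge0}$.
\item\label{c2} For every nonconstant locally Lipschitz rule, $X^{\rL}\subseteq X^{\rH}$ can fail, with all trajectories unique on some $[0,\tau]$.
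\item\label{c3} The same is true for every constant slope $a>0$ with IBP intervals.
\item\label{c4} For $a=0$, the inclusion $X^{\rL}\subseteq X^{\rH}$ can fail if uniqueness is not assumed.
\end{enumerate}
\end{proposition}

\begin{proof}
All plants have the form $\dot{x}=Bu+c$, with $\OF=[B]^+u+[B]^-\widehat{u}+c$. Unless stated otherwise, the plant is $\dot{x}_1=u$, $\dot{x}_2=0$, so only the two faces normal to $e_1$ move. A linear term $z$ that bypasses a hidden layer stands for $\relu(z+m)-m$, with $m$ so large that this neuron is active on all boxes considered. Except in part~\ref{c3}, there is one hidden layer, so CROWN and IBP intervals coincide.

For part~\ref{c1}, take $\ON(x)=\relu(x_2-x_1)$ and $X(0)=[0,3]\times[-1,2]$. The pre-activation interval is $[-4,2]$ on the box, where $a=0$, and $[-1,2]$ on the face $x_1=0$, where $a=1$. This is the change of slope noted by \citet{BLS24}. Substitution in~\eqref{eq:emb} shows that the $x_1$-intervals of the global, hybrid, and local trajectories are, respectively,
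\[
[0,\ 3+2t],\qquad [0,\ \sqrt{36+12t}-3],\qquad [e^{-t}-1,\ 3].
\]
Each vector field is locally Lipschitz near its trajectory, so the trajectories are unique. We have $X^{\rL}(t)\not\subseteq X^{\rH}(t)$ for every $t>0$.

Next take $\dot{x}_1=1-u$, $\dot{x}_2=u$, $\ON(x)=\relu(x_1)$, and $X(0)=[-2,1]\times[0,1]$. The unique global trajectory has $x_1$-interval $[-2-t^2/2,\,1+t]$. Its slope is always $0$, so $\ul{x}^{\rG}_2\equiv0$. The hybrid system satisfies
\[
\dot{\ul{x}}_1=1-[\ul{x}_1]^+,\qquad \dot{\ol{x}}_1=1-a\ol{x}_1,\qquad \dot{\ul{x}}_2=a\ul{x}_1,
\]
with $a=1$ if $\ul{x}_1+\ol{x}_1\ge0$ and $a=0$ otherwise. Its $x_1$-interval is $[t-2,\,1+t]$ until $t=1/2$. At that time $\ul{x}_1+\ol{x}_1$ reaches zero, with speed $2-3a/2>0$ for either value of $a$. So the trajectory continues uniquely, with $a=1$ and $\ol{x}_1=1+\frac12e^{1/2-t}$ from then on. On $(1/2,2)$ we get $\dot{\ul{x}}^{\rH}_2=t-2<0$, and hence $X^{\rH}(t)\not\subseteq X^{\rG}(t)$.

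For part~\ref{c2}, the rule is nonconstant on some axis-parallel segment in the quadrant $\ul{z}<0<\ol{z}$. Subdividing the segment gives an interval $J$, a sign $\epsilon\in\{\pm1\}$, and $\delta>0$ such that $J$ and $J+\epsilon\delta$ are unstable and $a(J)\ne a(I)$, where $I=J+\epsilon[0,\delta]$. Take $z=x_2+\epsilon x_1$, $\ON(x)=\relu(z)-a(I)z$, and $X(0)=[0,\delta]\times J$. The three vector fields are Lipschitz near $X(0)$, and
\[
\dot{\ul{x}}^{\rL}_1(0)=\min_{z\in J}\big(a(J)-a(I)\big)z<0=\dot{\ul{x}}^{\rH}_1(0).
\]

For part~\ref{c3}, take $\ON(x)=-\relu(1-x_1-\relu(x_2))$ and $X(0)=[0,\frac12]\times[-1,2]$. The vector fields are again Lipschitz near $X(0)$. The IBP interval of the outer neuron is $[-\frac32,1]$ on the box and $[-1,1]$ on the face $x_1=0$. If $\ol{h}$ is the corresponding chord, the lower bound for $\ON$ on that face is $-\ol{h}(1+a)$. Hence $\dot{\ul{x}}^{\rL}_1(0)=-1-a/2<-1-2a/5=\dot{\ul{x}}^{\rH}_1(0)$.

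For part~\ref{c4}, take $z=x_1+x_2$, $\ON(x)=\relu(z)-z$, and $X(0)=\{0\}\times[0,1]$. Both affine bounds vanish on this box, so the constant curve is a trajectory of all three systems. As soon as $\ul{x}_1$ is slightly negative, the lower bound becomes $-z$, so all three vector fields are discontinuous at $X(0)$. The curve $[e^{-t}-1,0]\times[0,1]$ is a second local trajectory, and it leaves the constant hybrid one.
\end{proof}

\section{Conclusions}

The enclosure property of the three embedding systems needs only valid network bounds on each face and one Gr\"onwall estimate. The order of the enclosures follows from nested network bounds and uniqueness of the hybrid and global trajectories. Given this uniqueness, a locally Lipschitz slope rule yields the order for all plants and ReLU networks exactly when it is constant (with CROWN intervals) or zero (with IBP intervals). With adaptive slopes, all three enclosures remain valid, but they need not be ordered.

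\end{document}
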